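\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}

\title{CLASP from one inequality: A short proof of the regret and
squared-penalty bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit CLASP, the algorithm of Ferreira, Xavier and Soares for Constrained
Online Convex Optimization (COCO). Their main theorem gives $O(\log T)$ regret
and $O(\log T)$ cumulative squared violation for strongly convex losses. Its
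companion for convex losses gives $O(T^{\max\{\beta,1-\beta\}})$ and
$O(T^{1-\beta})$ for every $\beta\in(0,1)$. We derive all four bounds from a
one-line inequality, obtained from the law of cosines in the triangle formed by
two consecutive actions and the comparator. Each violation is at most a constant
times the length of the step that follows it, and summing the inequality bounds
the squared step lengths. The proof is self-contained and its constants do not
depend on the dimension. For convex losses, the leading constant in the
violation bound is the best possible for CLASP.
\end{abstract}

\section{Introduction}

In round $t$ of COCO, a learner commits to a point $x_t$ of a convex set
$\K\subset\R^n$. Only then is it shown a convex loss $f_t$ and a convex
constraint $g_t(x)\le 0$. Let $\K_t=\{x\in\K : g_t(x)\le 0\}$ be the set of
actions that would have been feasible in that round. After $T$ rounds, the
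learner is compared with the best action that was feasible throughout:
\[
  \Reg_T=\sum_{t=1}^T \bigl(f_t(x_t)-f_t(x_T^\star)\bigr),
  \qquad
  x_T^\star\in\underset{x\in\K_1\cap\dots\cap\K_T}{\arg\min}\ \sum_{t=1}^T f_t(x).
\]
Its own infeasibility is measured by a cumulative constraint violation (CCV),
\[
  \CCV_{T,p}=\sum_{t=1}^T \bigl(g_t^+(x_t)\bigr)^p,
  \qquad g_t^+=\max\{g_t,0\},\quad p\in\{1,2\}.
\]

\citet{ferreira2026} proved that a gradient step followed by a projection onto
$\K_t$, a method they call CLASP, keeps both $\Reg_T$ and $\CCV_{T,2}$
logarithmic when the losses are strongly convex. This note gives a simpler proof
of that theorem and of its convex counterpart, with the algorithm, step-sizes
and hypotheses unchanged.

\subsection{Related Work}

\paragraph{Static constraints.}
If $g_t$ does not depend on $t$, the CLASP update is that of projected online
gradient descent. Its regret was bounded by \citet{zinkevich2003} for convex
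losses and by \citet{hazan2007} for strongly convex ones; \citet{bartlett2007}
treat the two cases together. Our regret calculation is this classical one. For
a static constraint, \citet{yuan2018} obtained
$\Reg_T\le O(T^{\max\{\beta,1-\beta\}})$ and $\CCV_{T,2}\le O(T^{1-\beta})$
without projecting onto the feasible set.

\paragraph{Dynamic constraints.}
\citet{ferreira2026} bound $\CCV_{T,2}$ through three lemmas.\footnote{We
compare with their January 2026 preprint, which contains the simplest earlier
proof known to us. The ICML 2026 version adds a second algorithm, not treated
here; we have not seen the proofs in that version.} The first uses firm
non-expansiveness to bound the squared distances from the unprojected points
$x_t-\eta_t\nabla f_t(x_t)$ to the sets $\K_t$. The second transfers this bound
to the points $x_t$, using the Lipschitz continuity of distance functions. The
third converts distances into violations through the auxiliary projections of
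$x_t$ onto $\K_t$. Regret is handled by a separate argument, which recasts the
update as the minimization of an extended-valued strongly convex function.

The idea of controlling violations through the movement of the iterates comes
from earlier work. Closest to our argument is the analysis of the penalty method
RECOO by \citet{guo2022}. They reach $\CCV_{T,1}$ by bounding both
$\sum_t g_t^+(x_{t+1})$ and $\sum_t\|x_{t+1}-x_t\|^2$, with a virtual queue
weighting the penalty. For CLASP the first sum is zero and no queue is involved.

Movement bounds also drive the analysis of methods that project onto the nested
sets $\K_1\cap\dots\cap\K_t$ \citep{vaze2025}. For such a method,
\citet{sarkar2026} prove $\Reg_T\le O(\log T)$ and even
$\CCV_{T,1}\le O(\log T)$ under strong convexity. Their proof rests on a theorem
about the length of self-contracted curves, and its constant depends on the
dimension. It needs nested sets, so it does not cover CLASP.
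\citet{balasundaram2026} give lower bounds for the nested method.

\subsection{Contributions}

The rates in Theorems~\ref{thm:convex} and~\ref{thm:strong} are due to
\citet{ferreira2026}. Our key inequality~\eqref{eq:key} is the Euclidean
three-point inequality of proximal methods \citep{chen1993}, and an equivalent
form occurs partway through their regret proof. What we add is the observation
that it already contains the violation bound, with the following consequences.

\begin{itemize}[leftmargin=*]
\item \textbf{One argument for both metrics.}
The three lemmas are replaced by a single summation of~\eqref{eq:key}, and the
same inequality gives the regret. We need no distance functions, auxiliary
projections, firm non-expansiveness or extended-valued functions. The underlying
geometry is the same, since firm non-expansiveness also follows from the
optimality condition~\eqref{eq:obtuse}. The saving comes from summing squared
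step lengths in place of squared distances to $\K_t$.

\item \textbf{A sharp constant.}
Write $H_T=\sum_{t=1}^T\eta_t$ for the sum of the step-sizes. With $L$ and $D$
as in Section~\ref{sec:prelim}, tracking constants in the original proof gives
$\CCV_{T,2}\le 2L^2D^2+(4L^3D+4\eta_1L^4)H_T$. We obtain $L^2D^2+2L^3DH_T$, and
the coefficient $2L^3D$ cannot be lowered.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

The proof uses one elementary fact about projections and one about convex
functions. All norms are Euclidean.

\paragraph{Projections.}
Let $S$ be non-empty, closed and convex, and let $p=P_S(z)$ be its point nearest
to $z$. Then
\begin{equation}
  \ip{z-p}{u-p}\le 0\qquad\text{for all }u\in S.
  \label{eq:obtuse}
\end{equation}
Indeed, $\lambda\mapsto\|z-p-\lambda(u-p)\|^2$ is minimized over $[0,1]$ at
$\lambda=0$, so its derivative there is non-negative.

\paragraph{Convex and strongly convex functions.}
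We write $\nabla h(x)$ for any sub-gradient at $x$ of a convex function
$h:\R^n\to\R$. It satisfies
\begin{equation}
  \ip{\nabla h(x)}{y-x}\le h(y)-h(x)-\frac m2\|y-x\|^2
  \qquad\text{for all }y,
  \label{eq:subgrad}
\end{equation}
with $m=0$ in general, and with the modulus $m>0$ if $h$ is $m$-strongly convex.

\paragraph{Assumptions.}
The hypotheses on the problem are those of \citet{ferreira2026}, and they are in
force in all that follows.

\begin{assumption}\label{as:set}
$\K$ is non-empty, compact and convex, with diameter at most $D$.
\end{assumption}

\begin{assumption}\label{as:fun}
All $f_t,g_t:\R^n\to\R$ are convex, and their sub-gradients at points of $\K$
have norm at most $L$.
\end{assumption}

\begin{assumption}\label{as:feas}
$\K_1\cap\dots\cap\K_T\neq\emptyset$ for every $T\ge1$.
\end{assumption}

\section{The CLASP algorithm}

Algorithm~\ref{alg:clasp} recalls the method. Its last point, $x_{T+1}$, is used
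only in the analysis.

\begin{algorithm}[ht]
\caption{CLASP \citep{ferreira2026}}
\label{alg:clasp}
\begin{algorithmic}
\Require a point $x_1\in\K$ and positive step-sizes $\eta_1,\eta_2,\dots$
\For{$t=1,\dots,T$}
  \State Play $x_t$, receive $f_t$ and $g_t$, and set $v_t=\nabla f_t(x_t)$
  \State $x_{t+1}=P_{\K_t}(x_t-\eta_t v_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

Fix $T$, abbreviate $u=x_T^\star$, and put
\[
  r_t=\|x_t-u\|,\qquad s_t=\|x_{t+1}-x_t\|.
\]
The triangle with vertices $x_t$, $x_{t+1}$, $u$ has sides $s_t$, $r_{t+1}$,
$r_t$. For $t\le T$ we have $u\in\K_t$, so the law of cosines and
then~\eqref{eq:obtuse}, with $z=x_t-\eta_tv_t$ and $p=x_{t+1}$, give
\begin{equation}
  \boxed{\;s_t^2+r_{t+1}^2-r_t^2
  =2\ip{x_t-x_{t+1}}{u-x_{t+1}}
  \le 2\eta_t\ip{v_t}{u-x_{t+1}}.\;}
  \label{eq:key}
\end{equation}

\section{Bounding \texorpdfstring{$\CCV_{T,2}$}{CCV(T,2)}}

The following bound holds for arbitrary positive step-sizes. Recall that
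$H_T=\sum_{t=1}^T\eta_t$.

\begin{lemma}\label{lem:ccv}
$\CCV_{T,2}\le L^2D^2+2L^3D\,H_T$.
\end{lemma}

\begin{proof}
Since $g_t(x_{t+1})\le0$, inequality~\eqref{eq:subgrad} gives
$g_t(x_t)\le\ip{\nabla g_t(x_t)}{x_t-x_{t+1}}\le Ls_t$, and hence
$g_t^+(x_t)\le Ls_t$. The right-hand side of~\eqref{eq:key} is at most
$2\eta_tLD$. Therefore
\[
  \CCV_{T,2}\le L^2\sum_{t=1}^T s_t^2
  \le L^2\sum_{t=1}^T\bigl(r_t^2-r_{t+1}^2+2\eta_tLD\bigr)
  \le L^2\bigl(D^2+2LD\,H_T\bigr).\qedhere
\]
\end{proof}

The Appendix shows by an example that the coefficient of $H_T$ is optimal. The
theorems below do not depend on that example.

\section{Analysis of CLASP}

It remains to read the regret off~\eqref{eq:key}. Suppose that every $f_t$
satisfies~\eqref{eq:subgrad} with the same $m\ge0$. Splitting $u-x_{t+1}$ as
$(u-x_t)+(x_t-x_{t+1})$, we get
\[
  \ip{v_t}{u-x_{t+1}}\le f_t(u)-f_t(x_t)-\frac m2r_t^2+Ls_t .
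\]
Substitute this into~\eqref{eq:key} and use $2\eta_tLs_t\le s_t^2+\eta_t^2L^2$.
The terms $s_t^2$ cancel, and division by $\eta_t$ leaves
\[
  2\bigl(f_t(x_t)-f_t(u)\bigr)
  \le\frac{r_t^2-r_{t+1}^2}{\eta_t}-mr_t^2+\eta_tL^2 .
\]
Sum over $t$ and drop the term $-r_{T+1}^2/\eta_T$. With the convention
$1/\eta_0=0$,
\begin{equation}
  2\,\Reg_T\le
  \sum_{t=1}^T\Bigl(\frac1{\eta_t}-\frac1{\eta_{t-1}}-m\Bigr)r_t^2+L^2H_T .
  \label{eq:regret}
\end{equation}

\paragraph{Convex losses.}
Here $m=0$, and the coefficients in~\eqref{eq:regret} telescope.

\begin{theorem}[Convex losses]\label{thm:convex}
Let $\beta\in(0,1)$ and $\eta_t=t^{-\beta}$. For every $T\ge1$,
\begin{align*}
  \Reg_T&\le\frac{D^2}{2}\,T^\beta+\frac{L^2}{2(1-\beta)}\,T^{1-\beta}
         =O\bigl(T^{\max\{\beta,1-\beta\}}\bigr),\\
  \CCV_{T,2}&\le L^2D^2+\frac{2L^3D}{1-\beta}\,T^{1-\beta}
         =O\bigl(T^{1-\beta}\bigr).
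\end{align*}
\end{theorem}

\begin{proof}
The coefficients $t^\beta-(t-1)^\beta$ in~\eqref{eq:regret} are non-negative and
add up to $T^\beta$, while $r_t\le D$. Now insert
$H_T\le\int_0^T\tau^{-\beta}\,d\tau=T^{1-\beta}/(1-\beta)$
into~\eqref{eq:regret} and Lemma~\ref{lem:ccv}.
\end{proof}

\paragraph{Strongly convex losses.}
Here the step-sizes make the coefficients vanish.

\begin{theorem}[Strongly convex losses]\label{thm:strong}
Let every $f_t$ be $m$-strongly convex with $m>0$, and let $\eta_t=1/(mt)$. For
every $T\ge1$,
\begin{align*}
  \Reg_T&\le\frac{L^2}{2m}\,(1+\log T)=O(\log T),\\
  \CCV_{T,2}&\le L^2D^2+\frac{2L^3D}{m}\,(1+\log T)=O(\log T).
\end{align*}
\end{theorem}

\begin{proof}
Each coefficient in~\eqref{eq:regret} equals $mt-m(t-1)-m=0$. Now insert
$H_T\le(1+\log T)/m$ into~\eqref{eq:regret} and Lemma~\ref{lem:ccv}.
\end{proof}

\section{Extensions}

The two extensions considered by \citet{ferreira2026} are covered by the same
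proof.

\paragraph{Multiple dynamic constraints.}
Suppose that round $t$ reveals $M$ constraints $g_{t;1},\dots,g_{t;M}$, each as
in Assumption~\ref{as:fun}, and that the comparator satisfies all of them. Run
CLASP with $g_t$ equal to one whose value at $x_t$ is largest. Our argument used
nothing about $u$ except its feasibility, so the regret bounds are unchanged.
Lemma~\ref{lem:ccv} now bounds $\sum_t\max_i(g_{t;i}^+(x_t))^2$, and
$\sum_t\sum_i(g_{t;i}^+(x_t))^2$ is at most $M$ times as large.

\paragraph{Persistent constraints.}
The projection in round $t$ may be onto any closed convex subset of $\K_t$ that
contains $u$, because both~\eqref{eq:key} and $g_t(x_{t+1})\le0$ still hold.
With the choice $\K_1\cap\dots\cap\K_t$, each action satisfies all earlier
constraints. Then $\sum_{t}\sum_{\tau\le t}(g_\tau^+(x_t))^2=\CCV_{T,2}$, and
both theorems apply to this stricter penalty.

\section{Conclusions}

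Each action of CLASP satisfies the constraint of the previous round, so each
violation is at most $L$ times the length of the next step. The square of that
length is the term $s_t^2$ in the three-point inequality. Summing it gives the
violation bound, and cancelling it gives the regret bound.

\begin{thebibliography}{10}

\bibitem[Balasundaram et~al.(2026)]{balasundaram2026}
H.~Balasundaram, K.~K. Mahendran, and R.~Vaze.
Lower bound on the cumulative constraint violation for the OGD+Projection
algorithm for constrained online convex optimization (COCO).
arXiv:2607.10808, 2026.

\bibitem[Bartlett et~al.(2007)]{bartlett2007}
P.~L. Bartlett, E.~Hazan, and A.~Rakhlin.
Adaptive online gradient descent.
In \emph{Advances in Neural Information Processing Systems 20}, 2007.

\bibitem[Chen and Teboulle(1993)]{chen1993}
G.~Chen and M.~Teboulle.
Convergence analysis of a proximal-like minimization algorithm using Bregman
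functions.
\emph{SIAM Journal on Optimization}, 3(3):538--543, 1993.

\bibitem[Ferreira et~al.(2026)]{ferreira2026}
R.~N. Ferreira, J.~Xavier, and C.~Soares.
CLASP: An online learning algorithm for Convex Losses And Squared Penalties.
arXiv:2601.16072, January 2026.

\bibitem[Guo et~al.(2022)]{guo2022}
H.~Guo, X.~Liu, H.~Wei, and L.~Ying.
Online convex optimization with hard constraints: Towards the best of two worlds
and beyond.
In \emph{Advances in Neural Information Processing Systems 35}, 2022.

\bibitem[Hazan et~al.(2007)]{hazan2007}
E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization.
\emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Sarkar and Sinha(2026)]{sarkar2026}
D.~Sarkar and A.~Sinha.
A geometric approach to constrained online learning.
arXiv:2605.21107, 2026.

\bibitem[Vaze and Sinha(2025)]{vaze2025}
R.~Vaze and A.~Sinha.
$O(\sqrt T)$ static regret and instance dependent constraint violation for
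constrained online convex optimization.
arXiv preprint, 2025.

\bibitem[Yuan and Lamperski(2018)]{yuan2018}
J.~Yuan and A.~Lamperski.
Online convex optimization for cumulative constraints.
In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem[Zinkevich(2003)]{zinkevich2003}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{International Conference on Machine Learning}, 2003.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Sharpness of Lemma~\ref{lem:ccv}}

Fix $D>0$, $m\ge0$ and $L>mD$, and set $G=L-mD$. Let the step-sizes satisfy
$\eta_t\to0$ and $H_T\to\infty$, as they do in both theorems. We construct an
instance in $\R^2$, with losses of modulus $m$, on which
\begin{equation}
  \CCV_{T,2}=\bigl(2+o(1)\bigr)L^2GD\,H_T .
  \label{eq:sharp}
\end{equation}
For $m=0$ this matches the leading term of Lemma~\ref{lem:ccv}. For $m>0$ it
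shows that CLASP attains the order $\log T$ in the violation bound of
Theorem~\ref{thm:strong}. As in the nested construction of
\citet{balasundaram2026}, the losses push the iterates outward and the
constraints cut them off.

Write $e(\varphi)=(\cos\varphi,\sin\varphi)$. Let
$\K=\{\rho\,e(\varphi):0\le\rho\le D,\ |\varphi|\le\pi/6\}$, a sector of
diameter $D$, and start at $x_1=De(0)$. Choose $t_0$ with $\eta_tG\le D/8$ for
all $t\ge t_0$. For $t<t_0$ take $f_t(x)=\frac m2\|x-x_1\|^2$ and $g_t=0$, so
that the iterate does not move.

Now let $t\ge t_0$, and suppose that $x_t=De(\varphi_t)$ with
$|\varphi_t|\le\pi/6$. Since $7/8>\cos(\pi/6)$, there is an angle
$\alpha_t\in(0,\pi/6)$ with $\cos\alpha_t=1-\eta_tG/D$. Put
$\varphi_{t+1}=\varphi_t-\alpha_t$ if $\varphi_t\ge0$, and
$\varphi_{t+1}=\varphi_t+\alpha_t$ otherwise, so that
$|\varphi_{t+1}|\le\pi/6$. With $a=e(\varphi_{t+1})$ and $b$ a unit vector
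orthogonal to $a$, define
\[
  f_t(x)=-G\ip{a}{x}+\frac m2\|x-x_t\|^2,\qquad g_t(x)=L\,|\ip{b}{x}| .
\]
All sub-gradients on $\K$ have norm at most $L$, and the origin is always
feasible, so Assumptions~\ref{as:set}--\ref{as:feas} hold. The set $\K_t$ is the
segment from $0$ to $Da$, and
$\ip{a}{x_t-\eta_tv_t}=D\cos\alpha_t+\eta_tG=D$. Hence
$x_{t+1}=De(\varphi_{t+1})$, and the construction continues. The penalty in
round $t$ is
\[
  g_t(x_t)^2=L^2D^2\sin^2\alpha_t=L^2\bigl(2GD\,\eta_t-G^2\eta_t^2\bigr).
\]
Summing over $t_0\le t\le T$ and using $\sum_{t\le T}\eta_t^2=o(H_T)$
proves~\eqref{eq:sharp}.

\end{document}
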